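# An Approximation Algorithm for Multi-Parametric Packing and Covering Problems with Parameter-Dependent Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximating a multi-parametric optimization problem means finding a small set of solutions that contains a good solution for every value of $K$ parameters. If the parameters occur only in the objective, approximation algorithms for the non-parametric problem are known to lift to this setting. If they occur in the constraints, feasibility changes with the parameters and the optimal value jumps. No comparable result has been available for this case.

We prove a lifting theorem for integer and mixed-integer packing and covering problems in which the objective, the constraint matrix, and the right-hand side all depend on the parameters. Any $\alpha$-approximation algorithm for the non-parametric problem yields a $(1+\varepsilon)\alpha$-approximation set without any constraint violation. For packing problems with $n$ binary variables, each occurring in at most $\Delta$ parametric constraints, $n^{O(K\log(2\Delta)/\varepsilon)}$ calls to the algorithm suffice.

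This exponent is optimal, and we determine its leading constant for large $\Delta$. In the worst case, a smallest $\beta$-approximation set of a packing problem has $n^{(1+o(1))K\log_\beta\Delta}$ elements, and finding a $\beta$-approximation set with an exact black-box solver takes $n^{(2+o(1))K\log_\beta\Delta}$ calls. For covering problems without upper bounds on the variables, the worst-case cardinality drops from quasi-polynomial to polynomial at the guarantee $2$. All lower bounds are unconditional. As applications, we obtain polynomial-time approximation schemes for fully parametric versions of multi-dimensional knapsack, multiple knapsack, budgeted matching, and unsplittable flow on a path.

## 1 Introduction

Budgets, capacities, demands, and resource consumptions are often as uncertain as costs. When such data are modeled by parameters, a solution computed for one parameter vector may be infeasible for arbitrarily close ones. This article determines how many solutions must then be stored to have a feasible and nearly optimal one for every parameter vector, and shows how to compute them.

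An instance $\Pi$ consists of a parameter set $\Lambda\subseteq\mathbb R^K$, a nonempty set $X\subseteq\mathbb N_0^n$, a matrix $A(\lambda)\in\mathbb R^{m\times n}$ with rows $a_i(\lambda)$, and vectors $b(\lambda)\in\mathbb R^m$ and $c(\lambda)\in\mathbb R^n$. For $\lambda\in\Lambda$, the *non-parametric version* $\Pi(\lambda)$ of a *packing problem* is
$$\max\{c(\lambda)\cdot x:\ x\in X,\ A(\lambda)x\le b(\lambda)\},$$
and that of a *covering problem* is
$$\min\{c(\lambda)\cdot x:\ x\in X,\ A(\lambda)x\ge b(\lambda)\}.$$
We write $X(\lambda)$ for the feasible set and $f(\lambda)$ for the optimal value of $\Pi(\lambda)$. The number $K$ of parameters is a constant.

The set $X$ may absorb all constraints that do not depend on $\lambda$, and it need not be given explicitly. Variable $j$ *occurs* in row $i$ if $a_{ij}$ is not identically zero. The *sparsity* $\Delta$ is the largest number of rows in which a variable occurs. We assume that every row contains a variable, so $1\le\Delta\le m\le\Delta n$.

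**Definition 1.1.** Let $\beta\ge1$. A solution $x$ is *$\beta$-approximate* for $\lambda$ if $x\in X(\lambda)$ and $c(\lambda)\cdot x\ge f(\lambda)/\beta$ (packing) or $c(\lambda)\cdot x\le\beta f(\lambda)$ (covering). A set $S\subseteq X$ is a *$\beta$-approximation set* if it contains a $\beta$-approximate solution for every $\lambda\in\Lambda$ with $X(\lambda)\neq\emptyset$.

Some condition on $X$ is needed. For example, let $X$ consist of the vectors $x\in\{0,1\}^{2k}$ with $x_j+x_{k+j}=1$ for $j=1,\dots,k$, and impose
$$\sum_{j=1}^k2^{j-1}x_j\le\lambda,\qquad\sum_{j=1}^k2^{j-1}x_{k+j}\le2^k-\lambda,\qquad\lambda\in[0,2^k].$$
Each of the $2^k$ solutions is the only feasible one for some $\lambda$. General integer programs therefore require exponentially many solutions, whatever the guarantee. We exclude this by the usual monotonicity of packing and covering problems.

A bound on the entries of the relevant solutions is needed as well, since $\max\{x\in\mathbb N_0:x\le\lambda\}$ has no finite approximation set on $\Lambda=[0,\infty)$. Altogether, we assume the following.

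**Assumption 1.2.**

(a) $\Lambda$ is a polyhedron given by rational inequalities. All entries of $A$, $b$, and $c$ are rational affine functions of $\lambda$ that are nonnegative on $\Lambda$.

(b) Let $x\in X$ and $x'\in\mathbb N_0^n$. For a packing problem, $x'\le x$ implies $x'\in X$. For a covering problem, $x'\ge x$ implies $x'\in X$.

(c) An integer $U\ge1$ is known such that every feasible $\Pi(\lambda)$ has an optimal solution with entries at most $U$.

(d) For some rational $\alpha\ge1$, an algorithm $\mathtt{ALG}_\alpha$ is available that, given a rational $\lambda\in\Lambda$, returns an $\alpha$-approximate solution with entries at most $U$ or correctly reports that $X(\lambda)=\emptyset$.

In particular, $X$ may be any independence system in the packing case. Continuous variables and covering problems with binary variables are treated at the end of Section 2.

### 1.1 Related Literature

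For parameters in the objective, Bazgan et al. [2] lift approximation algorithms to problems with one parameter. Helfrich, Herzel, Ruzika, and Thielen [12] do so for any fixed number of parameters by evaluating $\mathtt{ALG}_\alpha$ on a multiplicative grid. Nemesch et al. [17] relax the assumptions on signs and parameter sets, and [16] surveys the area. In all of these lifting results, the feasible set is fixed. The approximation of multi-parametric mixed-integer programs with parameters in the constraints is proposed as a research direction in the conclusion of [12].

The known schemes for parametric constraints concern a single parameter. Halman, Holzhauser, and Krumke [11] give a fully polynomial-time approximation scheme (FPTAS) for the knapsack problem with one parameter in the weights. Nemesch et al. [18] study linear programs with one parameter in the right-hand side. They obtain an FPTAS under sufficient conditions, as well as a scheme that violates the constraints slightly. We know of no earlier lifting theorem for parametric constraints that preserves feasibility.

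Approximate Pareto sets [19] give small solution sets if a fixed number of budgets may each be violated by a factor of $1+\varepsilon$. One objective can be kept exact [13], but two in general cannot [3].

Our proofs use several classical ideas.

- Enumerating the few largest items of a solution goes back to Sahni [20] and Frieze and Clarke [8].
- Grandoni et al. [10] discard elements to remove small violations of a constant number of budgets in an independence system.
- Lemma 2.3 is a weighted form of Spencer's bound for hypergraphs [22]. See [1] for related alteration arguments for column-sparse packing programs.
- The multiplicative grid and the neglect of very small ratios follow [12].
- Expressing an equation by two knapsack constraints is a standard device, used for example in [15].

### 1.2 Our Contribution

Section 2 presents the lifting theorem. For $0<\varepsilon\le1$, it produces a $(1+\varepsilon)\alpha$-approximation set with
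$$(n+1)^{O(K\log(2\Delta)/\varepsilon)}\cdot\log^K(2\alpha U)$$
calls to $\mathtt{ALG}_\alpha$. The calls are non-adaptive and are made only for instances $\Pi(\lambda)$ with $\lambda\in\Lambda$. Their number does not depend on the magnitudes of the coefficients. For fixed $\varepsilon$, it is polynomial if $\Delta$ is bounded and quasi-polynomial in general.

Section 3 shows that these bounds cannot be improved, even if the parameters occur only in the right-hand side. For $U=1$, we determine the worst-case exponent of $n$ as follows. The first three entries are exact up to an additive term $O(K\log\log\Delta)$ for fixed $\beta$.

| Quantity | Exponent of $n$ |
|---|---|
| Smallest $\beta$-approximation set, packing, $\beta>1$ | $K\log_\beta\Delta$ |
| Calls to an exact solver needed to find a $\beta$-approximation set, packing | $2K\log_\beta\Delta$ |
| Smallest $\beta$-approximation set, covering, $1<\beta<2$ | $K\log_{1/(2-\beta)}\Delta$ |
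| Smallest $\beta$-approximation set, covering, $\beta>2$ | at most $5K$ |

Consequently, general packing programs admit approximation sets of quasi-polynomial size for every constant guarantee, and of polynomial size for none. Section 4 contains applications.

## 2 A General Approximation Algorithm

The grid method of [12] relies on the optimal value changing little between nearby parameter vectors. This fails here, because a tight constraint can make a solution infeasible after an arbitrarily small change of $\lambda$.

We distinguish two kinds of tight rows, using an integer $d\ge1$. If a solution uses at most $d$ units in a row, then the row becomes violated at one of few hyperplanes, and these can be listed in advance. If it uses more than $d$ units, then removing or duplicating *any one* of the $d+1$ heaviest creates enough slack. This freedom of choice allows a single cheap modification to serve all rows of the second kind.

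Accordingly, we partition $\Lambda$ into cells with three properties:

(A) The number of cells is small (Definition 2.1).

(B) Comparisons between objective values are almost unaffected by moving within a cell (Lemma 2.2).

(C) A solution that is feasible at one point of a cell can be turned, at a small loss, into one that is feasible on the whole cell (Proposition 2.4).

Set $\eta:=1/(16dn)$. Let $k_0$ be the least integer such that $t_0:=(1+\eta)^{-k_0}\le\eta/(4\alpha\Delta nU)$, and let
$$G:=\{0\}\cup\{(1+\eta)^{-k}:k=0,\dots,k_0\}.$$
A *head* is a vector $h\in\mathbb N_0^n$ whose entries sum to at most $d$. Its *residual* in row $i$ is the affine function $r_{i,h}(\lambda):=b_i(\lambda)-a_i(\lambda)\cdot h$.

**Definition 2.1.** Consider the affine functions
$$r_{i,h},\qquad a_{ij}-t\,r_{i,h},\qquad a_{ij}-a_{ij'},\qquad c_j-t\,c_{j'}$$
for all rows $i$, heads $h$, variables $j,j'$, and $t\in G$. A *cell* is a maximal nonempty subset of $\Lambda$ on which each of these functions has a constant sign in $\{-,0,+\}$.

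There are at most $(n+1)^d$ heads, and $|G|=O(dn\log(2\alpha dmnU))$. The number of functions is therefore $O(H)$, where
$$H:=m\,d\,(n+1)^{d+2}\log(2\alpha dmnU).$$
An arrangement of $O(H)$ hyperplanes in $\mathbb R^K$ has $O(H^K)$ faces [7], so there are $O(H^K)$ cells. They can be listed, each with a rational point of polynomial encoding length, by inserting the functions one at a time and testing sign vectors by linear programming. This gives Property (A).

**Lemma 2.2.** *Let $\lambda$ and $\lambda'$ lie in the same cell. Let $r=r_{i,h}$ be a residual and let $y\in\{0,\dots,U\}^n$.*

*(a) If $a_i(\lambda)\cdot y\le r(\lambda)$, then $a_i(\lambda')\cdot y\le(1+2\eta)\,r(\lambda')$.*

*(b) If $a_i(\lambda)\cdot y\ge r(\lambda)$, then $a_i(\lambda')\cdot y\ge(1-2\eta)\,r(\lambda')$.*

*(c) Let $x,x'\in\{0,\dots,2U\}^n$ and $1\le\gamma\le2\alpha\Delta$. If $c(\lambda)\cdot x\le\gamma\,c(\lambda)\cdot x'$, then $c(\lambda')\cdot x\le(1+5\eta)\gamma\,c(\lambda')\cdot x'$.*

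*Proof.* Suppose that two numbers $u,u'\ge0$ compare in the same way with every element of $G$, and that one of them is at most $1$. Then both lie between the same two consecutive elements of $G$, so
$$u'\le(1+\eta)u+t_0\qquad\text{and}\qquad u\le(1+\eta)u'+t_0.\tag{1}$$
If $r$ is positive on the cell, then $u_j:=a_{ij}(\lambda)/r(\lambda)$ and $u_j':=a_{ij}(\lambda')/r(\lambda')$ compare in the same way with every element of $G$, by Definition 2.1.

(a) The hypothesis implies $r(\lambda)\ge0$. If $r(\lambda)=0$, then $a_{ij}(\lambda)=0$ for all $j$ in the support of $y$. These signs are the same at $\lambda'$, and the claim follows. If $r(\lambda)>0$, then $u\cdot y\le1$. Since $y$ is integral, $u_j\le1$ on its support. Now (1) gives $u'\cdot y\le1+\eta+nUt_0\le1+2\eta$.

(b) The claim is trivial if $r(\lambda')\le0$, so let $r$ be positive on the cell. It is also trivial if $u_j'>1$ for some $j$ in the support of $y$. Otherwise, (1) gives $1\le u\cdot y\le(1+\eta)\,u'\cdot y+\eta$, and hence $u'\cdot y\ge1-2\eta$.

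(c) Let $j^*$ maximize $c_j(\lambda)$ over the union of the supports of $x$ and $x'$. If this union is empty or $c_{j^*}(\lambda)=0$, both objective values vanish on the whole cell. Otherwise, $u_j:=c_j(\lambda)/c_{j^*}(\lambda)$ and $u_j':=c_j(\lambda')/c_{j^*}(\lambda')$ satisfy (1) on the union.

Put $w:=\gamma\,u\cdot x'$. Then $w\ge\max\{u\cdot x,\ u\cdot x'\}\ge1$. Since $2\gamma nUt_0\le\eta$, we obtain
$$u'\cdot x\le(1+\eta)\,u\cdot x+\eta\le(1+2\eta)w\qquad\text{and}\qquad w\le(1+\eta)\gamma\,u'\cdot x'+\eta w.$$
The claim follows because $(1+2\eta)(1+\eta)/(1-\eta)\le1+5\eta$ for $\eta\le1/7$. ∎

The loss in Property (C) is governed by
$$\rho:=\frac d{d+1}\,\Delta^{-1/d},\qquad\kappa:=\begin{cases}1/\rho&\text{for packing problems,}\\2-\rho&\text{for covering problems.}\end{cases}$$
In both cases,
$$1\le\kappa\le1/\rho\le\min\{2\Delta,\ (e\Delta)^{1/d}\}.\tag{2}$$

**Lemma 2.3.** *Let $\mathcal E$ be a set of $(d+1)$-element subsets of a finite set $V$ with rational weights $w\ge0$, and assume that*
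$$\sum_{E\in\mathcal E}\min_{v\in E}w_v\le\frac\Delta{d+1}\,w(V).\tag{3}$$
*Then a set $Z\subseteq V$ that meets every $E\in\mathcal E$ and has weight at most $(1-\rho)\,w(V)$ can be computed in polynomial time. Condition (3) holds if every element lies in at most $\Delta$ sets of $\mathcal E$.*

*Proof.* The last statement follows by bounding each minimum by the average weight in $E$.

Let $p:=\Delta^{-1/d}$. Select each element independently with probability $1-p$. Then add a lightest element of each set that was missed, paying separately for each such set. The expected payment is at most
$$\Bigl(1-p+\frac{p^{d+1}\Delta}{d+1}\Bigr)w(V)=(1-\rho)\,w(V).$$
The method of conditional expectations makes this deterministic. Each decision requires the sign of a rational polynomial of degree at most $d+1$ at the positive root of $\Delta t^d=1$, which can be found in polynomial time. ∎

We can now prove Property (C).

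**Proposition 2.4.** *Given $\lambda\in\Lambda$ and $x\in X(\lambda)$ with entries at most $U$, there is a solution $\hat x\le2x$ that is feasible for every point of the cell of $\lambda$ and satisfies*
$$c(\lambda)\cdot\hat x\ge c(\lambda)\cdot x/\kappa\ \ \text{(packing)}\qquad\text{or}\qquad c(\lambda)\cdot\hat x\le\kappa\,c(\lambda)\cdot x\ \ \text{(covering)}.$$
*For rational $\lambda$, it can be computed in polynomial time without access to $X$.*

*Proof.* We construct an integer vector $z$ with $0\le z\le x$. We then set $\hat x:=x-z$ for a packing problem and $\hat x:=x+z$ for a covering problem. In both cases, $\hat x\in X$ by Assumption 1.2(b).

Call variable $j$ *large* if $x_j>d$, and *small* otherwise. For large $j$, put $z_j:=\lfloor x_j/(d+1)\rfloor$, so that $x_j/(4d)\le z_j\le x_j/(d+1)$.

Split each small variable $j$ into $x_j$ *units*, each of weight $c_j(\lambda)$. Let $V$ be the set of all units, so $|V|\le dn$. For each row $i$, sort the units of the variables occurring in it by nonincreasing coefficient $a_{ij}(\lambda)$, breaking ties by one fixed order of $V$. By Definition 2.1, the coefficients are nonincreasing in this order throughout the cell. Let the head $h^i\le x$ consist of the first $d$ units of row $i$, or of all its units if there are fewer. If there are more than $d$, let $E_i$ be the set of the first $d+1$.

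Each unit lies in at most $\Delta$ of the sets $E_i$. Take $Z$ from Lemma 2.3 (its existence does not require rational weights). For small $j$, let $z_j$ be the number of units of $j$ in $Z$. Since $1/(d+1)\le1-\rho$, we have $c(\lambda)\cdot z\le(1-\rho)\,c(\lambda)\cdot x$. This is the claimed bound on the objective value.

Now fix a row $i$ and a point $\lambda'$ of the cell, and put $y:=x-h^i$. We claim that
$$a_i(\lambda')\cdot z\ \ge\ 4\eta\ a_i(\lambda')\cdot y.\tag{4}$$
Recall that $4\eta=1/(4dn)$. For the large variables, (4) holds term by term. If $E_i$ is not defined, the small variables contribute nothing to the right-hand side. If $E_i$ is defined, then $Z$ contains one of its units. The coefficient of this unit is at least that of each of the at most $dn$ units in $y$. This proves (4).

Let $r:=r_{i,h^i}$. In the packing case, feasibility of $x$ means $a_i(\lambda)\cdot y\le r(\lambda)$. In particular, $r(\lambda')\ge0$. By (4) and Lemma 2.2(a),
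$$a_i(\lambda')\cdot(y-z)\le(1-4\eta)(1+2\eta)\,r(\lambda')\le r(\lambda'),$$
which is the inequality $a_i(\lambda')\cdot\hat x\le b_i(\lambda')$.

In the covering case, we must show that $a_i(\lambda')\cdot(y+z)\ge r(\lambda')$. This is trivial if $r(\lambda')\le0$. Otherwise, (4) and Lemma 2.2(b) give
$$a_i(\lambda')\cdot(y+z)\ge(1+4\eta)(1-2\eta)\,r(\lambda')\ge r(\lambda').\qquad∎$$

The resulting method is as follows.

> **Algorithm 1.**
> *Input:* an instance $\Pi$, an integer $d\ge1$, and $\mathtt{ALG}_\alpha$.
> 1. List the cells and choose a rational point $\bar\lambda$ in each.
> 2. For each $\bar\lambda$, call $\mathtt{ALG}_\alpha(\bar\lambda)$. If it returns a solution $x$, compute $\hat x$ by Proposition 2.4.
> 3. Return the set $S$ of all solutions $\hat x$.

**Theorem 2.5.** *Let $\Pi$ satisfy Assumption 1.2, and let $d\ge1$.*

*(a) Algorithm 1 returns a $\bigl((1+\frac1{dn})\kappa^2\alpha\bigr)$-approximation set. It makes $O(H^K)$ calls to $\mathtt{ALG}_\alpha$, and its remaining running time is polynomial in $H^K$ and the input length.*

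*(b) There exists a $\bigl((1+\frac1{dn})\kappa\bigr)$-approximation set of cardinality $O(H^K)$, where $H$ is taken with $\alpha=1$.*

*Proof.* Only the guarantees remain to be shown. Let $\lambda\in\Lambda$, and let $x^*\in X(\lambda)$ be any solution with entries at most $U$. Let $\hat x^*$ be obtained from $x^*$ and $\lambda$ by Proposition 2.4. Then $\hat x^*$ is feasible for the chosen point $\bar\lambda$ of the cell of $\lambda$. Hence, $\mathtt{ALG}_\alpha(\bar\lambda)$ returns a solution $x$, and $\hat x\in S$ is feasible for $\lambda$.

For a packing problem,
$$c(\bar\lambda)\cdot\hat x^*\le\alpha\,c(\bar\lambda)\cdot x\le\alpha\kappa\,c(\bar\lambda)\cdot\hat x.$$
By (2), Lemma 2.2(c) applies with $\gamma=\alpha\kappa$ and gives
$$c(\lambda)\cdot x^*\le\kappa\,c(\lambda)\cdot\hat x^*\le(1+5\eta)\,\alpha\kappa^2\,c(\lambda)\cdot\hat x.$$
For a covering problem, $c(\bar\lambda)\cdot\hat x\le\alpha\kappa\,c(\bar\lambda)\cdot\hat x^*$, and in the same way
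$$c(\lambda)\cdot\hat x\le(1+5\eta)\,\alpha\kappa\,c(\lambda)\cdot\hat x^*\le(1+5\eta)\,\alpha\kappa^2\,c(\lambda)\cdot x^*.$$
Since $5\eta\le1/(dn)$, choosing $x^*$ optimal proves (a).

For (b), consider the solutions with entries at most $2U$ that are feasible on the whole cell, and choose one that is best for $c(\bar\lambda)$. At $\bar\lambda$, it is at least as good as $\hat x^*$. Now apply Lemma 2.2(c) with $\gamma=1$. ∎

By (2), the guarantees in (a) and (b) are at most
$$(e^3\Delta^2)^{1/d}\,\alpha\qquad\text{and}\qquad(e^2\Delta)^{1/d},\tag{5}$$
respectively. Choosing $d=\lceil(3+2\ln\Delta)/\ln(1+\varepsilon)\rceil$ and using $m\le\Delta n$ yields the following.

**Corollary 2.6.** *For $0<\varepsilon\le1$, a $(1+\varepsilon)\alpha$-approximation set can be computed with $(n+1)^{O(K\log(2\Delta)/\varepsilon)}\log^K(2\alpha U)$ calls to $\mathtt{ALG}_\alpha$. For bounded $\Delta$, a polynomial-time approximation scheme (PTAS) for the non-parametric version thus yields a PTAS for the multi-parametric problem.*

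Continuous variables require a lower bound on the optimal value, since $\max\{x\in\mathbb R_{\ge0}:x\le\lambda\}$ has no finite approximation set on $[0,1]$.

**Corollary 2.7.** *Suppose that some variables are continuous and that Assumption 1.2 holds in the mixed-integer space. Suppose further that a rational $\mathrm{LB}\in(0,1]$ is known with $f(\lambda)\ge\mathrm{LB}\cdot c_j(\lambda)$ for every continuous variable $j$ and every feasible $\Pi(\lambda)$. Then Corollary 2.6 holds with $U$ replaced by $U/\mathrm{LB}$.*

*Proof.* Let $\varepsilon':=\varepsilon/5$ and $T:=\lceil\alpha n/(\varepsilon'\,\mathrm{LB})\rceil$. Round the continuous variables to multiples of $1/T$, downwards for packing and upwards for covering. This preserves feasibility and changes the objective value by at most $\varepsilon'f(\lambda)/\alpha$.

After rescaling, we obtain an integer problem for which $\mathtt{ALG}_\alpha$ followed by rounding has guarantee $\alpha/(1-\varepsilon')$. Run Algorithm 1 on it with accuracy $\varepsilon'$ and bound $TU$. The proof of Theorem 2.5 compares the output with every feasible $x^*$ within this bound, in particular with a rounded optimal solution. The overall guarantee is $(1+\varepsilon')\alpha/(1-\varepsilon')^2\le(1+\varepsilon)\alpha$. ∎

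Finally, consider *binary covering problems*, in which $X\subseteq\{0,1\}^n$ is closed under taking supersets. Here, a variable cannot be duplicated, so slack has to come from a variable outside the solution.

**Proposition 2.8.** *For a binary covering problem and $d\ge1$, a $\bigl((1+\frac1{dn})(1+\frac\Delta d)^2\alpha\bigr)$-approximation set can be computed with $O((mn^3H)^K)$ calls to $\mathtt{ALG}_\alpha$. Hence, the guarantee $(1+\varepsilon)\alpha$ requires at most $(n+1)^{O(K\Delta/\varepsilon)}\log^K(2\alpha)$ calls.*

*Proof.* Identify binary vectors with sets, and let $N_i$ be the set of variables occurring in row $i$. First split $\Lambda$ into $O((mn^2)^K)$ parts according to the signs of all functions $c_j-c_{j'}$ and $a_{ij}-a_{ij'}$. In each part, fix an order of the variables by nonincreasing cost and, for each row, an order by nonincreasing coefficient.

For $P\subseteq N_i$ with $|P|=d$, let $C(P)$ consist of the elements of $N_i$ that follow all of $P$ in the cost order. As heads of row $i$, use

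- all subsets of $N_i$ with at most $d$ elements, and
- all sets $P\cup C'$, where $C'$ is an initial segment of $C(P)$ in the coefficient order.

These are at most $(n+1)^{d+1}$ heads. With them, Definition 2.1 splits each part into $O((nH)^K)$ cells, and Lemma 2.2 holds unchanged.

Given $x\in X(\lambda)$, we construct a set $z$ disjoint from $x$. If $|x\cap N_i|\le d$, put $h^i:=x\cap N_i$. Otherwise, let $P$ consist of the first $d$ elements of $x\cap N_i$ in the cost order, so that $x\cap N_i\subseteq P\cup C(P)$. Let $C'$ be the longest initial segment of $C(P)$ contained in $x$, and put $h^i:=P\cup C'$.

If $h^i\ne x\cap N_i$, then $C'\ne C(P)$, and we add the next element $j$ of $C(P)$ to $z$. This element is not in $x$. Its coefficient is at least that of every element of $(x\cap N_i)\setminus h^i$, and its cost is at most $1/d$ times the cost of $x\cap N_i$.

Thus, (4) holds in every row and $c(\lambda)\cdot z\le(\Delta/d)\,c(\lambda)\cdot x$. The proofs of Proposition 2.4 and Theorem 2.5 now apply with $\hat x=x+z$ and $\kappa=1+\Delta/d\le2\Delta$. ∎

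## 3 Minimum-Cardinality Approximation Sets

We now show that the bounds of Theorem 2.5 are sharp. A simple example explains the term $1/\varepsilon$ in the exponent.

**Example 3.1.** Let $d,q\ge2$ and $M:=q^d$. Take $n=dq$ binary variables $x_{g,v}$ of profit $1$, where $0\le g<d$ and $0\le v<q$. For $\lambda\in[0,q^d-1]$, impose
$$\sum_{g,v}(M+vq^g)\,x_{g,v}\le dM+\lambda,\qquad\sum_{g,v}(M-vq^g)\,x_{g,v}\le dM-\lambda.$$
Adding the rows shows that the profit is at most $d$, and that a solution of profit $d$ is feasible for only one $\lambda$. Every integer $\lambda$ admits profit $d$, by its expansion in base $q$. For $\varepsilon=1/d$, every $(1+\varepsilon)$-approximation set therefore has at least $q^d=(\varepsilon n)^{1/\varepsilon}$ elements.

In this example, deleting one item already makes a solution independent of the exact value of $\lambda$. For stronger bounds, we encode $\lambda$ redundantly, so that every large part of a solution still determines it.

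Let $(V,\mathcal E)$ be a $d$-uniform hypergraph with $s$ vertices and maximum degree $\delta\ge1$. Let $\theta s$ be the largest size of a vertex set that contains no edge. Fix integers $L\ge K$ and $q\ge2$, and put
$$\sigma:=\theta+\frac{K-1}L.$$

Choose a matrix $R\in\{0,\dots,\delta\}^{V\times d}$ whose square submatrices $R_E$, $E\in\mathcal E$, are all nonsingular. It exists because $\prod_E\det R_E$ is a nonzero polynomial of degree at most $\delta$ in each entry. Define $\omega_E:=(1,q,\dots,q^{d-1})R_E^{-1}$. If $\xi$ is the vector of base-$q$ digits of an integer $0\le t<q^d$, then
$$\sum_{g\in E}\omega_{E,g}\,(R\xi)_g=t\qquad\text{for every }E\in\mathcal E.\tag{6}$$

For $l=1,\dots,L$, let $\varphi_l(\lambda):=\sum_{k=1}^Kl^{k-1}\lambda_k$. Any $K$ of these forms determine $\lambda$. Put
$$Q:=\frac{q^d-1}{KL^{K-1}},\qquad\Lambda:=[0,Q]^K,\qquad\Lambda_0:=\Lambda\cap(2\mathbb Z)^K.$$
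Then $0\le\varphi_l\le q^d-1$ on $\Lambda$, and $|\Lambda_0|\ge(Q/2)^K$.

The variables are $x_{l,g,v}$ for $1\le l\le L$, $g\in V$, and $0\le v<d\delta q$. Each has objective coefficient $1$. The variables with the same $l$ form a *block*, and those with the same $(l,g)$ form a *group*. Let $M$ be the larger of $q^d$ and the maximum of all values $|\omega_{E,g}v|$. The *packing instance* has $X=\{0,1\}^n$ and the rows
$$\sum_vx_{l,g,v}\le1,\tag{7}$$
$$\sum_{g\in E}\sum_v(M+\omega_{E,g}v)\,x_{l,g,v}\le dM+\varphi_l(\lambda),\tag{8}$$
$$\sum_{g\in E}\sum_v(M-\omega_{E,g}v)\,x_{l,g,v}\le dM+1-\varphi_l(\lambda)\tag{9}$$
for all $l$, $g$, and $E$. The *covering instance* has $X=\mathbb N_0^n$. Its rows arise by reversing all inequalities and subtracting $1$ from the right-hand sides of (8) and (9). Both instances have nonnegative data, $n=Lsd\delta q$ variables, and sparsity at most $2\delta+1$.

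**Lemma 3.2.** *Both instances have the following properties.*

*(a) For every $\lambda\in\Lambda$, the optimal value is $Ls$, and it is attained by a binary solution $x(\lambda)$.*

*(b) Call $\lambda,\lambda'\in\Lambda$ close if $|\varphi_l(\lambda)-\varphi_l(\lambda')|\le1$ for at least $K$ indices $l$. A solution that is feasible for two points that are not close has value at most $\sigma Ls$ in the packing instance and at least $(2-\sigma)Ls$ in the covering instance.*

*(c) No two distinct points of $\Lambda_0$ are close. Every $\lambda\in\Lambda$ is close to at most $(2L)^K$ points of $\Lambda_0$.*

*Proof.* Call a group *single* if its variables sum to exactly $1$. Suppose that all groups $(l,g)$ with $g$ in some edge $E$ are single, and that $x_{l,g,v_g}=1$ for $g\in E$. With $t:=\sum_{g\in E}\omega_{E,g}v_g$, the two rows belonging to $l$ and $E$ read, in either instance,
$$t\le\varphi_l(\lambda)\le t+1.\tag{10}$$

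(a) Let $\xi^l$ be the digit vector of $\lfloor\varphi_l(\lambda)\rfloor$, and select $v=(R\xi^l)_g$ in group $(l,g)$. This solution is feasible by (6) and (10). It is optimal because of the rows (7).

(b) By (10), there are at most $K-1$ blocks in which the single groups contain an edge. Hence, at most $(K-1)s+L\theta s=\sigma Ls$ groups are single. Every other group contributes $0$ in the packing instance and at least $2$ in the covering instance.

(c) On $\Lambda_0$, each $\varphi_l$ takes even integer values, and any $K$ of these values determine the point. This gives the first claim. For the second, there are at most $L^K$ choices of $K$ indices, and at most two admissible even values for each index. ∎

By Lemma 3.2, every $\beta$-approximation set contains a separate solution for each point of $\Lambda_0$, provided that
$$\sigma<1/\beta\ \ \text{(packing)}\qquad\text{or}\qquad\sigma<2-\beta\ \ \text{(covering)}.\tag{11}$$
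If $q$ grows while all other data are fixed, then $|\Lambda_0|=\Omega(n^{Kd})$. It remains to choose a hypergraph with large $d$ and small degree. A standard random choice suffices.

**Lemma 3.3.** *Let $B>1$ and $d\ge2$. There is a $d$-uniform hypergraph with $s=\lceil2Bd^2\rceil$ vertices and at most $\lceil8sB^d\rceil$ edges such that $\theta\le(1-1/d)/B$. With $L=\lceil KdB\rceil$, it gives $\sigma<1/B$.*

*Proof.* Fix a set of $w\ge(1-1/d)s/B\ge d^2$ vertices. A uniformly random $d$-subset of $V$ lies in it with probability at least
$$\Bigl(\frac ws\Bigr)^d\Bigl(1-\frac{d^2}{2w}\Bigr)\ge\frac1{8B^d}.$$
Thus, the probability that none of $\lceil8sB^d\rceil$ independent random $d$-subsets lies in it is at most $e^{-s}$. A union bound over at most $2^s$ vertex sets proves the first claim. The second follows from $(K-1)/L<1/(dB)$. ∎

For fixed $B$, the resulting instances have sparsity $O(d^2B^d)$. For large $\Delta$, sparsity at most $\Delta$ is therefore achieved with
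$$d\ge\log_B\Delta-O(\log\log\Delta).\tag{12}$$

Let $N(n)$ denote the largest cardinality of a smallest $\beta$-approximation set among all instances of a given type with $n$ variables, $K$ parameters, sparsity at most $\Delta$, and $U=1$.

**Theorem 3.4.**

*(a) For packing problems, let $\beta>1$ and $B:=\beta$. For covering problems, let $1<\beta<2$ and $B:=1/(2-\beta)$. There is a constant $C$, depending only on $\beta$, such that for every sufficiently large $\Delta$ and all sufficiently large $n$,*
$$n^{K(\log_B\Delta-C\log\log\Delta)}\ \le\ N(n)\ \le\ n^{K(\log_B\Delta+C)}.$$

*(b) Let $\Delta\ge3$ and $\beta=1+\varepsilon$ with $0<\varepsilon\le1/4$. For both types and all sufficiently large $n$, we have $N(n)=n^{\Theta(K\log(\Delta)/\varepsilon)}$, with absolute implied constants.*

*The lower bounds hold for explicit integer programs with objective coefficients in $\{0,1\}$ and parameters only in the right-hand side.*

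*Proof.* Since $m\le\Delta n$, the cardinality in Theorem 2.5(b) is at most $n^{K(d+4)}$ for large $n$.

(a) For the upper bound, take $d=\lceil\log_B(e^2\Delta)\rceil$. For packing, (5) shows that the guarantee is at most $\beta$. For covering, (2) gives $\rho>1/B$. Hence, $\kappa=2-\rho<\beta$, and $(1+\frac1{dn})\kappa\le\beta$ for large $n$.

The lower bound follows from (11), Lemma 3.3, and (12). Arbitrary values of $n$ are reached by adding variables whose coefficients are all zero.

(b) The upper bound follows from (5).

For the lower bound, start with a $d_0$-uniform hypergraph that has $\theta\le1/2$, degree at most $(\Delta-1)/2$, and $d_0=\Omega(\log\Delta)$. For large $\Delta$, Lemma 3.3 with $B=2$ provides one. For bounded $\Delta$, take one vertex forming an edge.

Replace every vertex by $k:=\lfloor1/(4\varepsilon)\rfloor$ copies, and every edge by the set of all copies of its vertices. The degree is unchanged, and the edges have size $d=kd_0$. A vertex set containing no edge must omit a copy of at least half of the original vertices. The new hypergraph therefore has $\theta\le1-1/(2k)\le1-2\varepsilon$. With $L=\lceil K/\varepsilon\rceil$, we get $\sigma<1-\varepsilon$, which implies both conditions in (11). Hence, $N(n)=\Omega(n^{Kkd_0})$. ∎

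The covering lower bounds remain valid for binary variables, since the solutions $x(\lambda)$ are binary. If the sparsity is unrestricted, we obtain the following.

**Corollary 3.5.** *Fix $K\ge1$ and $\beta>1$. For explicit packing programs of encoding length at most $\ell$ with $\log U\le\ell$, the worst-case cardinality of a smallest $\beta$-approximation set is $\ell^{\Theta(\log\ell)}$. The same holds for covering programs if $\beta<2$. For covering programs and $\beta>2$, it is $\ell^{O(1)}$.*

*Proof.* The quasi-polynomial upper bound follows from Theorem 2.5(b) and (5).

For the lower bound, one parameter suffices. Use Lemma 3.3 with $B$ as in Theorem 3.4(a) and $q=2^d$. The instance has $2^{O(d)}$ rows and columns, and its coefficients have encoding length polynomial in $d$. On the other hand, $|\Lambda_0|=2^{d^2-1}$.

For covering and $\beta>2$, we have $\kappa<2$ for every $d$ and $\Delta$. Theorem 2.5(b) thus applies with the constant $d=\lceil2/(\beta-2)\rceil$, and with $d=1$ once $n$ is large. ∎

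Algorithm 1 loses the factor $\kappa$ twice, whereas the sets of Theorem 2.5(b) lose it only once. The next theorem shows that the second loss is unavoidable. By a *black-box algorithm*, we mean a deterministic algorithm that is given $\Lambda$, $A$, $b$, and $c$, but learns about $X$ only by calling an exact solver $\mathtt{ALG}_1$ at points of $\Lambda$. The calls may be adaptive, and the remaining running time is unrestricted.

**Theorem 3.6.** *Let $\beta>1$. There is a constant $C$, depending only on $\beta$, such that the following holds for every sufficiently large $\Delta$ and all sufficiently large $n$. Every black-box algorithm that computes $\beta$-approximation sets for packing problems with $n$ binary variables and sparsity at most $\Delta$ makes at least*
$$n^{K(2\log_\beta\Delta-C\log\log\Delta)}$$
*calls in the worst case. Algorithm 1 needs at most $n^{K(2\log_\beta\Delta+C)}$ calls.*

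*Proof.* The upper bound follows from (5) with $d=\lceil\log_\beta(e^3\Delta^2)\rceil$.

For the lower bound, apply Lemma 3.3 with $B=\sqrt\beta$, so that $\sigma^2<1/\beta$. Take two copies of the packing instance on disjoint variables with the same parameter set. Give profit $\sigma$ to the variables of the first copy and profit $1$ to those of the second. Let $x^1(\lambda)$ and $x^2(\lambda)$ be the solutions of Lemma 3.2(a) in the two copies.

Let $X$ consist of all binary vectors supported in the first copy, and let the solver answer each query $\lambda$ with $x^1(\lambda)$. This answer is optimal and has profit $\sigma Ls$. Suppose that the algorithm returns $S$ after fewer than $|\Lambda_0|/(2L)^K$ calls.

Let $X'$ consist of the zero vector and all binary vectors below one of the answers. The answers are also optimal for $X'$, so the algorithm returns the same set $S$ on that instance. Consequently, $S\subseteq X'$.

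By Lemma 3.2(c), some $\lambda^*\in\Lambda_0$ is close to none of the queries. Let $X''$ be obtained from $X'$ by adding all binary vectors below $x^2(\lambda^*)$. The added vectors are feasible for $\lambda^*$. By Lemma 3.2(b), those that are also feasible for a query have profit at most $\sigma Ls$. All answers therefore remain optimal for $X''$, and the algorithm again returns $S$.

Every nonzero $x\in S$ lies below an answer and is thus feasible for a query. If it is also feasible for $\lambda^*$, its profit is at most $\sigma^2Ls$ by Lemma 3.2(b). But $x^2(\lambda^*)$ has profit $Ls$, so $S$ is not a $\beta$-approximation set for $X''$.

This contradiction shows that $\Omega(n^{Kd})$ calls are needed. By (12), we may take $d\ge2\log_\beta\Delta-O(\log\log\Delta)$. ∎

## 4 Applications

In each problem below, all profits, costs, sizes, and capacities may be nonnegative affine functions of $K$ parameters, and $U=1$. Algorithm 1 calls the non-parametric algorithm only for instances $\Pi(\lambda)$. Any structure that this algorithm relies on is therefore preserved.

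**Multi-Dimensional Knapsack Problem.** For a fixed number $m$ of knapsack constraints, we have $\Delta\le m$, and the non-parametric problem has a PTAS [8]. Corollary 2.6 gives a multi-parametric PTAS. Already for $m=1$, this allows several parameters, and parametric profits together with parametric weights, neither of which is covered by [11]. For $m\ge2$, Example 3.1 unconditionally excludes every running time of the form $g(\varepsilon)\cdot\ell^{O(1)}$ for input length $\ell$, even with one parameter.

The minimization knapsack problem is a binary covering problem with $\Delta=1$ and has an FPTAS [14]. Proposition 2.8 gives a multi-parametric PTAS for it.

**Multiple Knapsack and Generalized Assignment Problems.** Use one binary variable for each pair of an item and a bin, and let $X$ consist of the partial assignments. Each bin contributes one parametric row, so $\Delta=1$ for any number of bins. The PTAS for the multiple knapsack problem [5] lifts to a multi-parametric PTAS. The $2$-approximation for the maximum generalized assignment problem [5, 21] lifts to a polynomial-time $(2+\varepsilon)$-approximation.

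**Budgeted Independence Systems.** Let $X$ be any independence system, subject to a fixed number of parametric budget constraints. Every polynomial-time $\alpha$-approximation for the budgeted non-parametric problem lifts with guarantee $(1+\varepsilon)\alpha$, in polynomial time for fixed $\varepsilon$. In particular, the schemes of Berger et al. [4] yield multi-parametric PTASs for budgeted matching and budgeted matroid intersection.

**Unsplittable Flow on a Path.** Each task has a subpath, a demand, and a profit. The total demand of the selected tasks must respect the capacity of every edge. The sparsity is unbounded here, but Proposition 2.4 uses it only through condition (3). We show that (3) holds with $2(d+1)$ in place of $\Delta$.

For $t>0$, let $V_t$ be the set of selected tasks with profit at least $t$. All rows order their tasks in the same way. Hence, if $E_i\subseteq V_t$, then $E_i$ consists of the first $d+1$ tasks of $V_t$ that occur in row $i$. Along the path, the set of tasks of $V_t$ occurring in a row takes at most $2|V_t|$ nonempty values. At most $2|V_t|$ distinct sets $E_i$ are therefore contained in $V_t$. Integration over $t$ gives
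$$\sum_{E\in\mathcal E}\min_{v\in E}w_v\le2\,w(V).$$
Theorem 2.5 thus holds with $\kappa=(1+1/d)(2d+2)^{1/d}$, which tends to $1$ as $d$ grows. The PTAS of Grandoni, Mömke, and Wiese [9] consequently lifts to a multi-parametric PTAS.

**Covering Integer Programs.** For $X=\mathbb N_0^n$, we have $\kappa<2$ regardless of the sparsity. Under Assumption 1.2, Algorithm 1 with constant $d$ lifts any $\alpha$-approximation algorithm, such as the greedy algorithm [6], with guarantee $(4+\varepsilon)\alpha$ and polynomially many calls, for any number of parametric rows.

## 5 Conclusion

Approximation algorithms for packing and covering problems can be lifted to multi-parametric versions in which all linear data depend on the parameters, with exact feasibility and an arbitrarily small loss in the guarantee. The number of solutions needed is controlled by the number of parametric constraints per variable. For packing problems, both the smallest cardinality and the number of solver calls are determined up to lower-order terms in the exponent. Without monotonicity, exponentially many solutions can be necessary.

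Two gaps remain. For binary covering problems, the exponent of $n$ lies between $\Omega(K\log(\Delta)/\varepsilon)$ and $O(K\Delta/\varepsilon)$, and we do not know whether quasi-polynomial approximation sets exist for unbounded sparsity. For covering problems without upper bounds, polynomial cardinality is attainable for every guarantee above $2$, whereas our algorithm needs a guarantee above $4$ to make do with polynomially many calls to an exact solver. We do not know whether this second loss is unavoidable, as it is for packing.
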